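# Adaptive minimax testing in discrete regression: how the rate depends on the law of the errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is observed at $n$ equispaced points with i.i.d. errors of known density $p$. We test a null hypothesis against alternatives of Hölder smoothness $\beta>1/4$, separated from it in $L_2$. The Gaussian rate $n^{-2\beta/(4\beta+1)}$ is shown to be minimax if and only if $\sqrt p$ belongs to the Besov space $B^{1+1/(4\beta)}_{2,\infty}$. Finite Fisher information is therefore not enough. Below this threshold we find the minimax and adaptive rates for a class of laws that includes Laplace, Gamma and Beta errors, allowing composite null hypotheses of polynomial entropy. These rates are polynomially faster than the Gaussian one. The loss due to adaptation also changes: it is larger than the classical loss in one zone and disappears in another.

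*Key words:* Adaptive testing – Composite null hypothesis – Non-Gaussian errors – Minimax rate of testing – Score matching

## 1. Introduction

A regression model can be checked without any parametric description of the possible departures from it. For Gaussian errors and alternatives of smoothness $\beta>1/4$, the smallest detectable $L_2$-distance is (Ingster 1993)
$$n^{-2\beta/(4\beta+1)}=n^{-1/\theta},\qquad \theta=2+\frac1{2\beta}\in(2,4).$$
Spokoiny (1996) showed in white noise that, when $\beta$ is unknown, $n$ has to be replaced by $n/t_n$, where $t_n=\sqrt{\log\log n}$. Gayraud and Pouet (2005) obtained this adaptive rate in discrete regression, for composite null hypotheses under an entropy condition. Their test works for all errors with sufficiently light tails, while their lower bound is for Gaussian errors. This settles the worst case over the error laws. We ask *for which laws the rate is optimal, and what replaces it for the others*.

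Earlier work suggests that the dividing line is finite Fisher information. When the error density jumps at its endpoints, the model is close to a Poisson boundary model (Meister and Reiß 2013), in which Reiß and Wahl (2019) found faster rates of testing; see Jirak, Meister and Reiß (2014) for estimation with irregular errors. For regular densities, Gaussian lower bounds can be imported through the equivalence theorem of Grama and Nussbaum (2002). It requires $\beta>1/2$, smoothness of $\sqrt p$ of order larger than $1+1/(2\beta)$, and moments of the score. In other testing problems, knowledge of the noise is known to help: see Kotekal and Kundu (2023) on heteroskedasticity, and Hung (2026) for a test based on the responses alone in generalized linear models. We know of no earlier result giving a different rate of testing on Hölder classes for errors of finite Fisher information.

We prove that the dividing line is smoothness $1+1/(4\beta)$ of $\sqrt p$. Below it, we describe the rates by two indices: $\alpha\in(2,4)$ is twice the $L_2$-smoothness of $\sqrt p$, and $\gamma\in[\alpha,4]$ describes the endpoints of the support. For a simple null hypothesis, the rate is the maximum of $n^{-\beta}$ and the quantity given by this table.

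| Zone | $\beta$ known | Extra factor when $\beta$ is unknown |
|---|---|---|
| $\theta\le\alpha,\ \theta<\gamma$ | $n^{-1/\theta}$ | $t_n^{1/\theta}$ |
| $\alpha<\theta<\gamma$ | $n^{-(2+\theta-\alpha)/(4\theta-2\alpha)}$ | $t_n^{1/2}$ |
| $\gamma\le\theta$ | $n^{-(2+\gamma-\alpha)/(4\gamma-2\alpha)}$ | $1$ |

The first line is the classical one. For Laplace errors, the second line gives $n^{-(2\beta+1)/(4\beta+4)}$ when $(\sqrt5-1)/4\le\beta<1/2$. The gain comes from a statistic that ignores the design points: the score of Hyvärinen (2005) for a smoothed version of $p$.

Section 2 sets up the problem and Section 3 describes the test. The results are in Section 4, and examples are discussed in Section 5. Section 6 contains the proofs, except those of the lemmas, which are in the Appendix.

## 2. Model and minimax framework

We observe
$$Y_i=f(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
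where the $\xi_i$ are i.i.d. with a known law $P$. Let $\Sigma(\beta,L,M)$ be the class of functions on $[0,1]$ with Hölder smoothness $\beta$ and constant $L$ such that $\|f\|_\infty\le M$ and, if $\beta>1$, $\|f'\|_\infty\le M$. Fix $\mathcal T=[\beta_\star,\beta^\star]$ with $1/4<\beta_\star<\beta^\star$. The null hypothesis is a class $\mathcal F_0\subset\Sigma(\beta^\star,L,M)$, and the alternatives are
$$\Lambda(\beta,\rho)=\Big\{f\in\Sigma(\beta,L,M):\inf_{f_0\in\mathcal F_0}\|f-f_0\|_2\ge\rho\Big\}.$$
For $\mathcal S\subset\mathcal T$ and a positive function $\rho$ on $\mathcal S$, put
$$\mathcal R_n(\mathcal S,\rho)=\inf_\Delta\Big\{\sup_{f_0\in\mathcal F_0}\mathbb P_{f_0}(\Delta=1)+\sup_{\beta\in\mathcal S}\ \sup_{f\in\Lambda(\beta,\rho(\beta))}\mathbb P_f(\Delta=0)\Big\},$$
where the infimum is over all tests.

**Definition 1.** *A sequence $\rho_n$ is* attainable *on $\mathcal S$ if $\lim_{A\to\infty}\limsup_n\mathcal R_n(\mathcal S,A\rho_n)=0$. It is* unimprovable *on $\mathcal S$ if $\lim_{a\to0}\liminf_n\mathcal R_n(\mathcal S,a\rho_n)=1$.*

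**Definition 2.** *A minimax rate at $\beta$ has both properties on $\{\beta\}$. An adaptive minimax rate is attainable on $\mathcal T$ and unimprovable on every subinterval of positive length.*

For a function $G$ on $\mathbb R$, write $G_{(t)}=G(\cdot-t)$, and let $\|G\|$ be its $L_2(\mathbb R)$-norm. If $P$ has a density $p$, set $g_0=\sqrt p$ and
$$\omega(t)=\sup_{|u|\le t}\|g_0(\cdot+u)-2g_0+g_0(\cdot-u)\|,\qquad \varepsilon(t)=\int(p_{(t)}-9p)_+ .$$
For $0<s<2$, the relation $\omega(t)=O(t^s)$ means that $\sqrt p\in B^s_{2,\infty}$. If $s>1$, it implies finite Fisher information. The quantity $\varepsilon(t)$ measures the mass that a shift moves to places where $p$ is much smaller.

## 3. Test procedure

The test depends on $P$ and on the constants $\alpha,\gamma,\gamma_\pm,y_\pm,r$ of Section 4, but not on $\beta$. The observations of odd index are used to choose $\hat f_0\in\mathcal F_0$ (Lemma 1). The statistics use the residuals $e_i=Y_i-\hat f_0(x_i)$ of even index. Here and in Sections 6.1 and 6.3, indices of observations are even.

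The first statistic is that of Gayraud and Pouet, up to normalization:
$$T_m=\sum_{k=1}^m\frac1{|I_k|}\sum_{i,j\in I_k,\ i\ne j}e_ie_j,\qquad I_k=\Big\{i:\frac{k-1}m<x_i\le\frac km\Big\}.$$

For the second, let $Z=\sum_{j\ge0}2^{-j}Z_j$, where the $Z_j$ are independent standard logistic variables, independent of $\xi\sim P$. For $\lambda>0$, let $q_\lambda$ be the density of $\xi+\lambda Z$ and $g_\lambda=\sqrt{q_\lambda}$. Define
$$\chi_\lambda=\lambda^2g_\lambda''/g_\lambda,\qquad \psi_\lambda(y)=\mathbb E\,\chi_\lambda(y+\lambda Z),\qquad S_\lambda=\sum_i\big(\psi_\lambda(e_i)-\mathbb E\,\psi_\lambda(\xi)\big).$$
Up to a factor, $\chi_\lambda$ is the Hyvärinen score of $q_\lambda$.

If $\gamma<4$, we also use the counts $N_+=\#\{i:e_i>y_+\}$ and $N_-=\#\{i:e_i<y_-\}$.

Put $\delta_n=n^{-1/(2+r)}\vee n^{-\beta^\star}$. Let $\mathcal M$ be the set of powers of 2 in $[\log n,n/\log n]$. Let $\mathcal G$ consist of the pair $(n^{-1/(2\gamma-\alpha)}\vee\delta_n,\,1)$ and of all pairs $(\lambda,t_n)$ such that $\lambda\in[\delta_n,1]$ is a power of 2 and $n\lambda^\alpha\ge t_n^2$. For a large constant $B$, the test rejects if one of the following holds:
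$$T_m>B\,(t_n\sqrt m+n\delta_n^2)\quad\text{for some }m\in\mathcal M,\tag{1}$$
$$S_\lambda>B\,H_n(\lambda,\ell)\quad\text{for some }(\lambda,\ell)\in\mathcal G,\tag{2}$$
$$\gamma<4\ \text{ and }\ N_\pm>B\,(1+n\delta_n^{\gamma_\pm})\quad\text{for one of the two signs},\tag{3}$$
where $H_n(\lambda,\ell)=\ell\sqrt{n\lambda^\alpha}+n\lambda^{\alpha-2}\delta_n^2$.

To see where the rates come from, consider a departure made of bumps of height $\lambda$ and width $\lambda^{1/\beta}$, covering a fraction $w$ of $[0,1]$. The three statistics detect it when, respectively,
$$nw\lambda^\theta\gg1,\qquad nw^2\lambda^\alpha\gg1,\qquad nw\lambda^\gamma\gg1.$$
The rate is the largest $\lambda\sqrt w$, with $w\le1$, that escapes all three.

## 4. Assumptions and results

Let $2<\alpha<4$ and $\alpha\le\gamma\le4$. The relations below are understood as $t\downarrow0$.

**(A1)** The errors are centered, with variance $\sigma^2>0$ and a finite fourth moment.

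**(A2.Sup)** $P$ has a density and $\omega(t)^2\asymp t^\alpha$. If $\gamma<4$, then $P$ is supported on an interval $[y_-,y_+]$, with $\mathbb P(\xi>y_+-t)\asymp t^{\gamma_+}$ and $\mathbb P(\xi<y_-+t)\asymp t^{\gamma_-}$, where $\alpha\le\gamma_-\le\gamma_+=\gamma$.

**(A2.Inf)** $P$ has a density, $\omega(t)^2=O(t^\alpha)$ and $\varepsilon(t)=O(t^\gamma)$.

**(A3)** The $\delta$-entropy of $\mathcal F_0$ in the supremum norm is $O(\delta^{-r})$, where $r>0$ and $2+r\notin\{\alpha,\gamma_-,\gamma_+\}$.

*Remark 1.* The orientation in (A2) is immaterial, since $Y_i$ can be replaced by $-Y_i$. The condition on $\varepsilon$ is automatic when $\gamma=\alpha$ (Lemma 2).

Put $\vartheta=\min(\theta,\gamma)$. For $\ell\ge1$, define
$$(\lambda_n,w_n)=\begin{cases}\big((\ell/n)^{1/\vartheta},\ 1\big)&\text{if }\vartheta\le\alpha,\\[2pt] \big(n^{-1/(2\vartheta-\alpha)},\ \ell\lambda_n^{\vartheta-\alpha}\big)&\text{if }\vartheta>\alpha,\end{cases}\qquad \rho_n(\beta,\ell)=\lambda_n\sqrt{w_n}\vee n^{-\beta}.$$
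Let $\ell_\beta=t_n$ if $\theta<\gamma$, and $\ell_\beta=1$ otherwise. Then $\rho_n(\beta,1)$ and $\rho_n(\beta,\ell_\beta)$ are the rates announced in the Introduction.

**Theorem 1 (Upper bound).** *Assume (A1), (A2.Sup) and (A3). The rate $\rho_n(\beta,\ell_\beta)\vee n^{-1/(2+r)}$ is attained on $\mathcal T$ by the test (1)–(3). For each $\beta\in\mathcal T$, the rate $\rho_n(\beta,1)\vee n^{-1/(2+r)}$ is attainable on $\{\beta\}$.*

The lower bound needs no entropy condition.

**Theorem 2 (Lower bound).** *Assume (A2.Inf). Suppose that some $\tilde f_0\in\mathcal F_0$ lies in $\Sigma(\beta,L',M')$ for all $\beta\in\mathcal T$, where $L'<L$ and $M'<M$. Then $\rho_n(\beta,\ell_\beta)$ is unimprovable on every subinterval of $\mathcal T$ of positive length. Moreover, $\rho_n(\beta,1)$ is unimprovable on $\{\beta\}$ for each $\beta<\beta^\star$, and also for $\beta=\beta^\star$ if $\mathcal F_0=\{\tilde f_0\}$.*

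The next result concerns all error laws, with or without a density.

**Theorem 3 (Optimality of the Gaussian rate).** *Assume only (A1). Let $\mathcal F_0=\{0\}$ and $\beta>1/4$. Then $n^{-2\beta/(4\beta+1)}$ is the minimax rate at $\beta$ if and only if $P$ has a density $p$ with $\sqrt p\in B^{1+1/(4\beta)}_{2,\infty}$. If this condition fails, then*
$$\liminf_{n\to\infty}\mathcal R_n\big(\{\beta\},\,a\,n^{-2\beta/(4\beta+1)}\big)=0\quad\text{for every }a>0.$$

Finally, the entropy term in Theorem 1 cannot be removed.

**Proposition 1.** *Let $P$ have finite Fisher information and let $0<r\le1/\beta^\star$. There is a class $\mathcal F_0$, containing $0$ and of entropy $O(\delta^{-r})$, for which $n^{-1/(2+r)}$ is unimprovable on $\{\beta\}$ for every $\beta\in\mathcal T$.*

## 5. Comments

*Examples*

After centering, the following laws satisfy (A1), (A2.Sup) and (A2.Inf).

| Law | $\alpha$ | $\gamma$ |
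|---|---|---|
| Laplace | $3$ | $4$ |
| Density proportional to $\exp(-\lvert y\rvert^a)$, $1/2<a<3/2$ | $2a+1$ | $4$ |
| Gamma with shape $2<a<4$ | $a$ | $4$ |
| Beta$(a,a')$, $2<a<4$, $a\le a'$ | $a$ | $\min(a',4)$ |

In each case $g_0''$ is square integrable away from one or two points $y_0$. Near such a point, $g_0(y)-g_0(y_0)$ is equivalent to a nonzero multiple of $|y-y_0|^\mu$ (on one side only at an endpoint), and $|g_0''|\le C|y-y_0|^{\mu-2}$. If $\mu<3/2$, splitting the integral at $|y-y_0|=2t$ bounds the contribution to $\omega(t)^2$ by $Ct^{2\mu+1}$. The substitution $y=y_0+tz$ shows that this order is attained. If $\mu\ge3/2$, the contribution is $O(t^4\log(1/t))$.

For small $t>0$, the set $\{p_{(t)}>9p\}$ is empty, with two exceptions. For Beta laws it lies within $Ct$ of the right endpoint. In the second line with $a>1$ it lies beyond $ct^{-1/(a-1)}$. This gives the bounds on $\varepsilon$.

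Thus, for every $\beta>1/4$, Gamma errors with shape in $(2,\theta)$ allow a polynomial improvement, although their Fisher information is finite. For Beta$(5/2,5/2)$ errors the rate is $n^{-2/5}$ on the whole range $2/5\le\beta\le1$.

*The loss due to adaptation*

In the zone $\alpha<\theta<\gamma$, where $n^{-\beta}$ does not dominate, the rate is multiplied by $(\log\log n)^{1/4}$. This is more than the effect of replacing $n$ by $n/t_n$, because the exponent of the rate is below $1/2$. The least favourable alternatives are sparse there, and adaptation increases the number of bumps while leaving their height unchanged.

*The law of the errors and the entropy*

Gayraud and Pouet's conditions trade the entropy of $\mathcal F_0$ against the weight of the tails. Write $\rho_n(\beta,1)=n^{-e}$. By Theorem 1 and Proposition 1, a composite null hypothesis costs nothing if $r<1/e-2$, and it can cost a power of $n$ if $1/e-2<r\le1/\beta^\star$. Under (A1), this threshold does not depend on the tails at infinity, but it does depend on the singularities of $p$. It is $1/(2\beta)$ in the classical zone, and $1/2$ in the Beta example above. Combining estimation under the null hypothesis with a test is a known device; see Bull and Nickl (2013) and the discussion in Blanchard, Carpentier and Gutzeit (2018).

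*What is not covered*

The tests use $P$, and we do not study adaptation to it. For laws outside (A2), including those of infinite Fisher information, Theorem 3 decides whether the Gaussian rate is optimal but does not identify a replacement.

## 6. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, on $\beta\in\mathcal T$, or on the tuning constants $a,A,B$. We shall use the identities
$$nw_n\lambda_n^\vartheta=\ell,\qquad\text{and}\qquad nw_n^2\lambda_n^\alpha=\ell^2\ \text{ if }\vartheta>\alpha.\tag{4}$$
Also, if $\theta<\gamma$,
$$\lambda_n^{-1/\beta}=(n/\ell)^{2/(4\beta+1)}\ \text{ for }\theta\le\alpha,\qquad \lambda_n^{-1/\beta}=n^{1/(1+(4-\alpha)\beta)}\ \text{ for }\theta>\alpha.\tag{5}$$
For any law $P$, put
$$D(\lambda)=\lambda^2\|g_\lambda''\|,\qquad \Psi_\lambda(t)=\mathbb E[\psi_\lambda(\xi+t)-\psi_\lambda(\xi)].$$

### 6.1. Proof of Theorem 1

Fix $\nu\in(0,1)$. Write $h=f-\hat f_0$ and $h_i=h(x_i)$. We need four lemmas.

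**Lemma 1.** *Under (A1) and (A3) there is $\hat f_0\in\mathcal F_0$, depending on the odd observations only, with the following property. For every $f\in\mathcal F_0$, with probability at least $1-\nu$,*
$$\sum_i|h_i|^k\le C_k(1+n\delta_n^k)\quad\text{for all real }k\ge2,\ k\ne2+r.\tag{6}$$

**Lemma 2.** *We have $0<D\le1$. For $2<\alpha<4$, the relation $D(\lambda)^2=O(\lambda^\alpha)$ holds if and only if $P$ has a density and $\omega(t)^2=O(t^\alpha)$. In that case, for all $\lambda>0$ and $t\in\mathbb R$,*
$$D(\lambda)^2+\|g_\lambda-g_0\|^2\le C\lambda^\alpha,\qquad\varepsilon(t)\le C|t|^\alpha.\tag{7}$$
*If $\omega(t)^2\asymp t^\alpha$, then $D(\lambda)^2\asymp\lambda^\alpha$ as $\lambda\to0$.*

**Lemma 3.** *For any law $P$:*

*(a) $|\psi_\lambda|\le1$ and $\mathbb E\psi_\lambda(\xi)^2\le D(\lambda)^2$. For all real $t$,*
$$\mathbb E\big(\psi_\lambda(\xi+t)-\psi_\lambda(\xi)\big)^2\le4\Psi_\lambda(t).$$
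*In particular, $\Psi_\lambda\ge0$.*

*(b) If $D(\lambda/2)\le C_0D(\lambda)$, then $\Psi_\lambda(t)\ge D(\lambda)^2t^2/(2\lambda^2)$ for $|t|\le c_0\lambda$, where $c_0\in(0,1]$ depends only on $C_0$.*

*(c) If (7) holds, then $\Psi_\lambda(t)\le C(\lambda^{\alpha-2}t^2+|t|^\alpha)$.*

**Lemma 4.** *Assume (A1) and fix $L_1$. There is $C_1$ such that the following holds for large $n$ and large $m\le n/\log n$. If $e_i=h_i+\xi_i$ with $h\in\Sigma(\beta,L_1,2M)$, and $u\ge\sqrt m$, then*
$$\mathbb P(T_m\le u)\le Cu\Big/\sum_ih_i^2\,\mathbb 1\{|h_i|>C_1m^{-\beta}\}.$$

We argue conditionally on the odd observations. Decompose $S_\lambda=S^0+S^1$, where $S^0$ is the statistic computed from the $\xi_i$. By Lemma 3(a),
$$\mathbb ES^0=0,\quad \operatorname{Var}S^0\le nD(\lambda)^2,\quad \mathbb ES^1=W:=\sum_i\Psi_\lambda(h_i),\quad \operatorname{Var}S^1\le4W.\tag{8}$$

*The first type error.* Let $f\in\mathcal F_0$ and suppose that (6) holds. In particular $\sum h_i^2\le Cn\delta_n^2$.

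Split $T_m$ into its terms of degree 0, 1 and 2 in the errors. The first is at most $\sum h_i^2$. The second is centered with variance at most $4\sigma^2\sum h_i^2$, so it exceeds $\sqrt m+n\delta_n^2$ with probability at most $Cm^{-1/2}$.

The third is a sum of $m$ independent centered variables with variances in $[\sigma^4,2\sigma^4]$. Their fourth moments are bounded, since a nonzero term in the expansion involves at most four distinct indices, each at most four times. By the Berry–Esseen inequality, this sum exceeds $Bt_n\sqrt m/2$ with probability at most $e^{-cB^2t_n^2}+Cm^{-1/2}$. Summing over $\mathcal M$ shows that (1) has probability $o(1)$ for large $B$.

Let $(\lambda,\ell)\in\mathcal G$. Since $n\lambda^\alpha\ge\ell^2$, Bernstein's inequality and (7) give
$$\mathbb P(S^0>BH_n/2)\le e^{-cB\ell^2}.$$
Since $\lambda\ge\delta_n$, Lemma 3(c) and (6) give $W\le C(1+n\lambda^{\alpha-2}\delta_n^2)\le CH_n$. Hence, for large $B$,
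$$\mathbb P(S^1>BH_n/2)\le \frac{C}{B^2H_n}\le\frac C{B^2\sqrt{n\lambda^\alpha}}.$$
The sum of both bounds over $\mathcal G$ is at most $e^{-cB}+CB^{-2}+o(1)$.

Finally, $\mathbb EN_\pm\le C\sum|h_i|^{\gamma_\pm}$, so (3) has probability at most $C/B$ by (6). We fix $B$ so that the first type error is at most $2\nu+o(1)$.

*The second type error.* Let $\ell=\ell_\beta$ and $\bar\rho=\rho_n(\beta,\ell)\vee n^{-1/(2+r)}$, so that $\bar\rho\ge\delta_n$. Let $f\in\Lambda(\beta,A\bar\rho)$. The intermediate derivatives of functions in $\mathcal F_0$ are uniformly bounded, so $h\in\Sigma(\beta,L_1,2M)$ for a fixed $L_1$. We have $\|h\|_2\ge A\bar\rho$ and
$$\|h\|_2^2\le\frac Cn\sum_ih_i^2+Cn^{-2(\beta\wedge1)}.\tag{9}$$
Thus $\sum h_i^2\ge cA^2n\bar\rho^2$ for large $A$.

Let $\lambda=\lambda_n\vee\delta_n$, rounded up to a power of 2 if $\theta<\gamma$. By Lemma 2, Lemma 3(b) applies at $\lambda$ with a fixed $c_0$. Split $\sum h_i^2=Q_\le+Q_>$ according to whether $|h_i|\le c_0\lambda$. One of the two parts is at least $cA^2n\bar\rho^2$.

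Suppose that it is $Q_\le$. Since $Q_\le\le n\lambda^2$, we get $\lambda\ge cA\bar\rho$. For large $A$ this forces $\lambda_n\le\lambda\le2\lambda_n$ and $w_n<1$. Therefore $\vartheta>\alpha$, and $(\lambda,\ell)\in\mathcal G$ by (4). As $\Psi_\lambda\ge0$ everywhere, the large $h_i$ can be dropped from $W$, and
$$W\ge c\lambda^{\alpha-2}Q_\le\ge cA^2\big(nw_n\lambda_n^\alpha+n\lambda^{\alpha-2}\delta_n^2\big)\ge cA^2H_n(\lambda,\ell).$$
By (8), $\operatorname{Var}S_\lambda\le CH_n^2+8W$. So (2) holds with probability at least $1-\nu$ for large $A$.

Suppose that it is $Q_>$ and that $\theta<\gamma$. Let $m$ be the smallest power of 2 with $C_1m^{-\beta}\le c_0\lambda_n$. Then $m\in\mathcal M$ by (5), and (4) gives
$$\ell\sqrt m\le C\ell\lambda_n^{2-\theta}=Cnw_n\lambda_n^2\le Cn\bar\rho^2.$$
By Lemma 4, (1) fails with probability at most $CB/A^2$.

Suppose that it is $Q_>$ and that $\theta\ge\gamma$. Then $\gamma<4$ and $nw_n\lambda_n^2=\lambda_n^{2-\gamma}$. The $h_i$ of one sign carry at least half of $Q_>$. For this sign,
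$$\mathbb EN_\pm\ge c\lambda^{\gamma_\pm-2}Q_>\ge cA^2\lambda^{\gamma_\pm-2}\big(\lambda_n^{2-\gamma}+n\delta_n^2\big)\ge cA^2\big(1+n\delta_n^{\gamma_\pm}\big).$$
Since $\operatorname{Var}N_\pm\le\mathbb EN_\pm$, (3) holds with probability at least $1-\nu$ for large $A$. This proves the adaptive bound.

If $\beta$ is known, replace $t_n$ by 1, and keep in (1) and (2) only the $m$ and the pair $(\lambda,1)$ used above for this $\beta$. The same estimates apply, with no sum over scales. $\square$

### 6.2. Proof of Theorem 2

The shifted laws need not be absolutely continuous with respect to $P$, so we truncate the likelihood ratios. On $\{p>0\}$ put
$$R_t=\min(p_{(t)}/p,\,9),\qquad u_t=R_t-1+\varepsilon(t),\qquad z_t=u_{2t}-2u_t.$$
Then $u_t$ is centered under $P$, and $(1+u_t)p$ is a density within total variation distance $\varepsilon(t)$ of $p_{(t)}$. By telescoping,
$$2^{-J}u_t-u_{2^{-J}t}=2^{-J-1}\sum_{j=1}^J2^jz_{2^{-j}t}.\tag{10}$$
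Let $s=\alpha/2$ and $\kappa=\frac12\min(s-1,2-s)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_P$ for the inner product and norm of $L_2(P)$.

**Lemma 5.** *Under (A2.Inf), for $|t|\le1$,*
$$\|u_t\|_P\le C|t|,\qquad \|z_t\|_P+\|u_t+u_{-t}\|_P\le C|t|^s.$$
*For $t,t'\in[0,1]$, we have $|\langle z_t,z_{t'}\rangle|\le Ct^{s-\kappa}(t')^{s+\kappa}$.*

The last inequality says that the second-order effects of shifts of different sizes are almost orthogonal. It is responsible for the larger loss due to adaptation.

*First, the priors.* Fix a nonzero $C^\infty$ function $0\le\phi\le1$ supported in $(0,1)$. Let $m\le n$ and $1/w\ge1$ be powers of 2, and set
$$f=\tilde f_0+b\sum_{k=1}^m\zeta_k\,\phi(m\cdot-k+1).\tag{11}$$
The $\zeta_k$ are independent, equal to $1$ with probability $w/(1+w)$ and to $-w$ otherwise. For $w=1$ this is Ingster's prior. For small $w$ it is a centered version of the sparse priors used, for example, by Reiß and Wahl (2019).

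There is $c_1>0$ such that $f\in\Sigma(\beta,L,M)$ whenever $b\le c_1m^{-\beta}$. Suppose that $b\asymp m^{-\beta}$, $\beta<\beta^\star$ and $mw\to\infty$. For $f_0\in\mathcal F_0$, the function $f_0-\tilde f_0$ is, on each of the $m$ intervals, within $Cm^{-\beta^\star}=o(b)$ of a polynomial of degree at most $\lceil\beta^\star\rceil$. The function $\phi$ is at positive $L_2$-distance from these polynomials. Hence, with prior probability tending to one,
$$\inf_{f_0\in\mathcal F_0}\|f-f_0\|_2^2\ge\frac{cb^2}m\,\#\{k:\zeta_k=1\}\ge cb^2w.\tag{12}$$
If $\mathcal F_0=\{\tilde f_0\}$, this also holds for $\beta=\beta^\star$.

Taking instead $m=n$, $b=c_1n^{-\beta}$ and all $\zeta_k=1$ in (11) gives an alternative at distance at least $cn^{-\beta}$ that equals $\tilde f_0$ on the design. So $n^{-\beta}$ is unimprovable, and it remains to treat $\lambda_n\sqrt{w_n}$.

For $a\in(0,1)$, let $b=a\lambda_n$. Let $w$ be the power of 2 in $(w_n/2,w_n]$, and let $m$ be the largest power of 2 with $b\le c_1m^{-\beta}$. Put
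$$\tau=nb^2/m,\qquad U=nw^2b^\alpha,\qquad V=mw^2\tau^2.$$
Since $m\asymp b^{4-2\theta}$, we have $V\asymp(nwb^\theta)^2$ and $\tau\le Cn\lambda_n^{2\vartheta-2}$. By (4), for $\ell\in\{1,t_n\}$ and large $n$,
$$U+V\le Ca^2\ell^2,\qquad\tau\le n^{-c}.\tag{13}$$
Moreover $mw\to\infty$. This is clear if $w=1$, and otherwise $mw\ge c\lambda_n^{4-\theta-\alpha}$.

*Second, the likelihood ratios.* For $x_i$ in the $k$-th interval, put $b_i=b\phi(mx_i-k+1)$. Let
$$\mathcal L=\mathbb E_\zeta\prod_{i=1}^n\big(1+u_{\zeta_kb_i}(Y_i-\tilde f_0(x_i))\big).$$
The law with density $\mathcal L$ with respect to $\mathbb P_{\tilde f_0}$ differs from the mixture of the $\mathbb P_f$, in total variation, by at most
$$\sum_i\mathbb E\,\varepsilon(\zeta_kb_i)\le Cn\big(wb^\gamma+(wb)^\alpha\big)\le Ca^2\ell\,b^{\gamma-\vartheta}+CUw^{\alpha-2}.\tag{14}$$
Here we used (A2.Inf) for the positive shifts and (7) for the negative ones.

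Write $u_{\zeta_kb_i}=\bar u_i+\eta_kd_i$, where
$$\eta_k=\mathbb 1\{\zeta_k=1\}-\frac w{1+w},\qquad d_i=u_{b_i}-u_{-wb_i},\qquad \bar u_i=\frac{wu_{b_i}+u_{-wb_i}}{1+w}.$$
With $w=2^{-J}$, (10) gives
$$(1+w)\bar u_i=(u_{wb_i}+u_{-wb_i})+\frac w2\sum_{j=1}^J2^jz_{2^{-j}b_i}.$$
Consider a second prior of the same kind, marked by primes, with $m'\ge m$. Since $s-\kappa>1$, Lemma 5 yields $\|d_i\|_P\le Cb$, $\|\bar u_i\|_P\le Cwb^s$, and
$$X_0:=\sum_i\langle\bar u_i,\bar u_i'\rangle\le C\sqrt{UU'}\Big[\min\Big(\frac b{b'},\frac{b'}b\Big)^\kappa+w^{s-1}+(w')^{s-1}\Big].\tag{15}$$

The two partitions are nested. Let $k(j)$ be the index of the coarse interval containing the $j$-th fine one. Integrating over the observations and using $1+y\le e^y$, we get
$$\mathbb E_{\tilde f_0}\mathcal L\mathcal L'\le e^{X_0}\,\mathbb E\,e^{X_1+X_2+X_3},$$
where
$$X_1=\sum_k\eta_kA_k,\qquad X_2=\sum_j\eta_j'A_j',\qquad X_3=\sum_j\eta_{k(j)}\eta_j'A_j''.$$
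The coefficients are the sums, over an interval, of $\langle d_i,\bar u_i'\rangle$, $\langle\bar u_i,d_i'\rangle$ and $\langle d_i,d_i'\rangle$. Therefore
$$A_k^2\le C\tau U'/m,\qquad (A_j')^2\le C\tau'U/m',\qquad (A_j'')^2\le C\tau\tau'm/m'.$$
All three bounds tend to zero by (13). For $|y|\le1$ we have $\mathbb Ee^{y\eta_k}\le e^{wy^2}$. So $\mathbb Ee^{3X_1}\le e^{C\tau U'}\to1$, and likewise for $X_2$. Integrating first over $\eta'$,
$$\mathbb Ee^{3X_3}\le\mathbb E\exp\Big(Cw'\tau\tau'\sum_k\eta_k^2\Big)\le\exp(Cmww'\tau\tau').$$
Hölder's inequality now gives
$$\log\mathbb E_{\tilde f_0}\mathcal L\mathcal L'\le X_0+C\sqrt{VV'm/m'}+o(1).\tag{16}$$

*Third, known smoothness.* Take $\ell=1$. We may assume that $\lambda_n\sqrt{w_n}$ exceeds $n^{-\beta}$ by a power of $n$, so that $m=o(n)$. By (13), (15) and (16),
$$\mathbb E_{\tilde f_0}\mathcal L^2\le e^{Ca^2+o(1)}.$$
The bound (14) is at most $Ca^2$. The mixture is thus within total variation distance $Ca+o(1)$ of $\mathbb P_{\tilde f_0}$. With (12), this gives
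$$\mathcal R_n\big(\{\beta\},ca\rho_n(\beta,1)\big)\ge1-Ca-o(1).$$

*Fourth, unknown smoothness.* Shrink the given interval to a compact one, $\mathcal S$, of positive length, on which $\beta<\beta^\star$ and $\theta\notin\{\alpha,\gamma\}$. If $\theta>\gamma$ on $\mathcal S$, or if $n^{-\beta}$ dominates by a power of $n$ at some point of $\mathcal S$, the bound for a single $\beta$ suffices. Otherwise $\ell=t_n$ and $\rho_n=\lambda_n\sqrt{w_n}$ on $\mathcal S$, and $m=o(n)$ by (5).

Take $N=\lfloor\sqrt{\log n}\rfloor$ equispaced points of $\mathcal S$, with likelihood ratios $\mathcal L_1,\dots,\mathcal L_N$. The exponents of $\lambda_n$ and $\lambda_n^{-1/\beta}$ have nonzero derivatives in $\beta$. For two distinct points, therefore, both $m/m'$ and $\min(b/b',b'/b)$ are at most $Ce^{-c\sqrt{\log n}}$.

If $\theta<\alpha$ on $\mathcal S$, then $U\le n^{-c}$. If $\theta>\alpha$, then $w\le n^{-c}$. In both cases (14) tends to zero uniformly, and (15) and (16) give
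$$\mathbb E_{\tilde f_0}\mathcal L_j\mathcal L_{j'}\le1+o(1)\quad(j\ne j'),\qquad \mathbb E_{\tilde f_0}\mathcal L_j^2\le2(\log n)^{Ca^2}.$$
For $Ca^2<1/2$, the variance of $N^{-1}\sum_j\mathcal L_j$ tends to zero. Together with (12), this shows that $\mathcal R_n(\mathcal S,ca\rho_n)\to1$. $\square$

### 6.3. Proof of Theorem 3

Here $\hat f_0=0$ and $h=f$. Put $v=n^{-1/\theta}$ and note that $n^{-(\beta\wedge1)}=o(v)$.

Under the null hypothesis, $T_m$ is centered with variance at most $2\sigma^4m$. By (9) and Lemma 4, the test $\mathbb 1\{T_m>B\sqrt m\}$ with $m\asymp v^{-1/\beta}$ attains $v$, whatever $P$ is.

If $\omega(t)^2=O(t^\theta)$, then (A2.Inf) holds with $\alpha=\gamma=\theta$ by (7). So $v$ is unimprovable by Theorem 2.

Suppose that the condition fails. By Lemma 2, $D(\lambda)^2/\lambda^\theta$ is unbounded. Start from a point where this ratio is large, and halve $\lambda$ as long as $D(\lambda/2)>2D(\lambda)$. This increases the ratio, and it stops because $0<D\le1$. We obtain a sequence $\lambda\to0$ along which
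$$D(\lambda/2)\le2D(\lambda),\qquad \Gamma:=\big(D(\lambda)^2/\lambda^\theta\big)^{1/4}\to\infty.$$
Take $n=\lceil(\Gamma/\lambda)^\theta\rceil$, so that $v\sim\lambda/\Gamma$ and $\sqrt nD(\lambda)\sim\Gamma^{2+\theta/2}$. Let $c_0$ be given by Lemma 3(b) with $C_0=2$, and let $m$ be the smallest power of 2 with $C_1m^{-\beta}\le c_0\lambda$. Then $m\to\infty$ and $m\le Cn^{2/(4\beta+1)}$.

Reject if $T_m>B\sqrt m$ or $S_\lambda>B\sqrt nD(\lambda)$. The first type error is at most $C/B^2$.

Let $f\in\Lambda(\beta,av)$. By (9), one of the sums $Q_\le$, $Q_>$ of Section 6.1 is at least $ca^2nv^2$. If it is $Q_>$, then $Q_>/\sqrt m\ge ca^2\Gamma^{\theta-2}\to\infty$, and Lemma 4 applies. If it is $Q_\le$, Lemma 3 gives
$$\frac W{\sqrt nD(\lambda)}\ge\frac{ca^2\sqrt nD(\lambda)}{\Gamma^2}\ge ca^2\Gamma^{\theta/2}\to\infty,$$
and we apply (8) and Chebyshev's inequality. In both cases the second type error tends to zero uniformly. Since $B$ is arbitrary, the theorem follows. $\square$

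### 6.4. Proof of Proposition 1

We use a random null hypothesis, as in Goldreich, Goldwasser and Ron (1998), and the soft covering argument of Wyner (1975).

For $m$ a power of 2, let $b_m=c_1m^{-1/r}\le c_1m^{-\beta^\star}$. Let $f_\zeta$, $\zeta\in\{-1,1\}^m$, be given by (11) with $\tilde f_0=0$ and $b=b_m$. Draw $\lceil e^{m/16}\rceil$ sign vectors independently and uniformly. Let $\mathcal F_0$ consist of $0$ and of the functions drawn, for all $m$. Those with $b_m\le\delta$ are within $\delta$ of $0$, so the entropy is $O(\delta^{-r})$.

Let $I$ be the Fisher information. Given $n$, take the smallest $m$ with $Inb_m^2\le m/32$. Then $b_m\asymp n^{-1/(2+r)}$. Let $\bar{\mathbb P}$ be the uniform mixture of all $2^m$ laws $\mathbb P_{f_\zeta}$, and let $p_k^\pm$ be the two possible densities of the observations in the $k$-th interval. By subadditivity of the squared Hellinger distance,
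$$\mathbb E_\zeta\int\Big(\frac{d\mathbb P_{f_\zeta}}{d\bar{\mathbb P}}\Big)^2d\bar{\mathbb P}=\prod_k\Big(1+\frac12\int\frac{(p_k^+-p_k^-)^2}{p_k^++p_k^-}\Big)\le e^{Inb_m^2}.$$
The mixture over the drawn vectors thus has expected $\chi^2$-divergence at most $e^{-m/32}$ from $\bar{\mathbb P}$. Only polynomially many $n$ correspond to each $m$. We can therefore fix the draws so that the divergence tends to zero as $n\to\infty$.

By Hoeffding's inequality, a uniform $\zeta$ differs from every drawn vector in at least $m/4$ places, except with probability $\lceil e^{m/16}\rceil e^{-m/8}$. Also $\|f_\zeta\|_2=b_m\|\phi\|_2$, which separates $f_\zeta$ by $cb_m$ from $0$ and from the functions at other levels. Hence $f_\zeta\in\Lambda(\beta,cb_m)$ with probability tending to one, and $\mathcal R_n(\{\beta\},cb_m)\to1$. $\square$

## Appendix

Let $K_0$ be the logistic density and $K$ the density of $Z$. With $T=\tanh(z/2)$, the ratios $K_0^{(j)}/K_0$ for $j=1,2,3$ are $-T$, $(3T^2-1)/2$ and $2T-3T^3$. They are bounded by 1 in absolute value, and convolution preserves this property. Thus, for $j\le3$,
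$$|K^{(j)}|\le K,\qquad |q_\lambda^{(j)}|\le\lambda^{-j}q_\lambda,\qquad q_\lambda(\cdot-t)\le e^{|t|/\lambda}q_\lambda.\tag{17}$$
It follows that $|\chi_\lambda|\le1$, and so $0<D(\lambda)=\|\chi_\lambda g_\lambda\|\le1$. The density $K$ is symmetric and log-concave, so $\mathbb P(Z>|z|)\le CK(z)$.

Let $G>0$ be in $L_2$, with $G'/G$ and $G''/G$ bounded. Integrating $(G'^3/G)'$ gives
$$3\int G''G'^2/G=\int G'^4/G^2.$$
Hence $\|G'^2/G\|\le3\|G''\|$, an inequality of the type studied by Lions and Villani (1995). Since $(G^2)''/G=2G''+2G'^2/G$, we obtain
$$\|(\sqrt G)'\|_4^2\le\tfrac34\|G''\|,\qquad \int\frac{G''}G(G^2)''\ge2\|G''\|^2,\qquad 2\|G''\|\le\Big\|\frac{(G^2)''}G\Big\|\le8\|G''\|.\tag{18}$$
When $\lambda$ is fixed, we write $q=q_\lambda$ and $g=g_\lambda$.

*Proof of Lemma 1.* Sums are over odd $i$ until the last step. For each power of two $\delta\in[1/n,1]$, take a minimal $\delta$-net of $\mathcal F_0$. Let $\mathcal V_\delta$ be the set of functions $(f_1-f_2)\mathbb 1\{|f_1-f_2|>4\delta\}$ with $f_1,f_2$ in the net.

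Let $\varrho(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ be the influence function of Catoni (2012). It satisfies $e^{\pm\varrho(y)}\le1\pm y+y^2/2$. Put $c_2=1/(4M^2+4\sigma^2)$ and $v_i=v(x_i)$. Call $f_0\in\mathcal F_0$ admissible if, for all $\delta$ and all $v\in\mathcal V_\delta$,
$$\Big|\sum_i\big(c_2^{-1}\varrho(c_2v_iY_i)-v_if_0(x_i)\big)\Big|<\frac18\sum_iv_i^2+C_2\delta^{-r}.$$
Let $\hat f_0$ be the first admissible term of a fixed dense sequence in $\mathcal F_0$, or its first term if none is admissible.

By the exponential Markov inequality, the true $f\in\mathcal F_0$ violates a given constraint with probability at most $2\exp(-c_2C_2\delta^{-r})$. For large $C_2$, it is therefore admissible with probability at least $1-\nu$. In that event $\hat f_0$ is admissible too, since the constraints are open and finite in number.

Let $v$ be built from the net points closest to $f$ and $\hat f_0$. Then $v_ih_i\ge v_i^2/2$, while admissibility gives
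$$\sum v_ih_i\le\tfrac14\sum v_i^2+2C_2\delta^{-r}.$$
So $\sum v_i^2\le8C_2\delta^{-r}$. Since $|h_i|>6\delta$ implies $|v_i|>4\delta$,
$$\#\{i:|h_i|>6\delta\}\le\min(n,C\delta^{-2-r}).$$
Summing over $\delta$ gives $\sum|h_i|^k\le C_k(1+n^{1-k/(2+r)})$ for $k\ne2+r$. To pass to even indices, use $|h_i-h_{i-1}|\le Cn^{-(\beta^\star\wedge1)}\le C\delta_n$. $\square$

*Proof of Lemma 2.* For $y,z\ge0$,
$$0\le\sqrt{(y^2+z^2)/2}-(y+z)/2\le(\sqrt y-\sqrt z)^2/2.$$
Together with (18), this gives
$$\Big\|\sqrt{(q_{(t)}+q_{(-t)})/2}-g\Big\|\le\tfrac12t^2\|g''\|+2t^2\|(\sqrt g)'\|_4^2\le2t^2\|g''\|.$$
The density $q_{2\lambda}$ is the average of $(q_{(t)}+q_{(-t)})/2$ over $t=2\lambda Z_0$. By convexity of the squared Hellinger distance,
$$\|g_{2\lambda}-g_\lambda\|\le CD(\lambda).$$

Suppose that $D(\lambda)\le C\lambda^s$, where $s=\alpha/2$. Then $g_{2^{-j}\lambda}$ converges in $L_2$. The square of its limit is a density of $P$, and $\|g_\lambda-g_0\|\le C\lambda^s$. Consequently
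$$\omega(t)\le C\lambda^s+(t/\lambda)^2D(\lambda).\tag{19}$$
Taking $\lambda=t$ gives $\omega(t)=O(t^s)$. With $\lambda=|t|$, (17) gives $g_{(t)}\le2g$, so
$$\varepsilon(t)\le9\big\|(g_0(\cdot-t)-2g_0)_+\big\|^2\le81\|g-g_0\|^2\le C|t|^\alpha.$$

Conversely, suppose that $P$ has a density, and let $G=\mathbb E\,g_0(\cdot-\lambda Z)$. Then $\lambda|G'|\le G\le g$ and $\lambda^2|G''|\le G$. Both $G-g_0$ and $\lambda^2G''$ are integrals of the second differences of $g_0$ with step $\lambda z$, against $K/2$ and $K''/2$ respectively. Since $\omega(|z|\lambda)\le(1+|z|)^2\omega(\lambda)$,
$$\|G-g_0\|+\lambda^2\|G''\|\le C\omega(\lambda).$$
Put $E(y,z)=g_0(y-\lambda z)-G(y)+\lambda zG'(y)$. Then $\|E(\cdot,z)\|\le C(1+z^2)\omega(\lambda)$. The moments of $K''$ of orders 0, 1, 2 are 0, 0, 2, so
$$\lambda^2q''(y)=2\lambda^2G'(y)^2+\int K''(z)E(y,z)\big[g_0(y-\lambda z)+G(y)-\lambda zG'(y)\big]dz.$$
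By the Cauchy–Schwarz inequality,
$$\lambda^2\frac{|q''|}g\le2\lambda^2\frac{G'^2}G+C\Big(\int K(z)E(\cdot,z)^2dz\Big)^{1/2}.$$
Taking norms and using (18) gives $D(\lambda)\le C\omega(\lambda)$.

Finally, if $\omega(t)\asymp t^s$, then (19) with $t$ a large fixed multiple of $\lambda$ gives $D(\lambda)\ge c\lambda^s$. $\square$

*Proof of Lemma 3.* (a) The first two bounds follow from $|\chi_\lambda|\le1$ and Jensen's inequality. Put $\tilde g=g_{(t)}$ and $v=g'/g-\tilde g'/\tilde g$, so that $|v|\le1/\lambda$. Integrating by parts and using $\|g'\|=\|\tilde g'\|$ gives the score matching identity
$$\Psi_\lambda(t)=\lambda^2\int\frac{g''}g(\tilde g^2-g^2)=\lambda^2\int v^2\tilde g^2.\tag{20}$$
Next,
$$\chi_\lambda-\chi_\lambda(\cdot-t)=\lambda^2\big[v'+v\,(g'/g+\tilde g'/\tilde g)\big].$$
Evaluate at $y+\lambda Z$, take expectations, and integrate the term $v'$ by parts. By (17),
$$|\psi_\lambda(y)-\psi_\lambda(y-t)|\le2\lambda\,\mathbb E|v(y+\lambda Z)|.$$
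Now put $y=\xi+t$. Since $\xi+t+\lambda Z$ has density $\tilde g^2$, Jensen's inequality and (20) give the claim.

(b) We have $\Psi_\lambda(0)=\Psi_\lambda'(0)=0$, and by (18),
$$\Psi_\lambda''(0)=\int\chi_\lambda q''\ge2D(\lambda)^2/\lambda^2.$$
The density $q$ is the convolution of $q_{\lambda/2}$ with the law of $\lambda Z_0$. Hence $|q'''|\le\lambda^{-1}\mathbb E|q_{\lambda/2}''(\cdot-\lambda Z_0)|$. The Cauchy–Schwarz inequality and (18) give
$$\|q'''/g\|\le\lambda^{-1}\|q_{\lambda/2}''/g_{\lambda/2}\|\le32\lambda^{-3}D(\lambda/2).$$
For $|t|\le\lambda$, it follows that
$$|\Psi_\lambda'''(t)|\le\|\chi_\lambda\tilde g\|\,\|q'''/g\|\le64C_0D(\lambda)^2/\lambda^3.$$
Taylor's formula proves (b).

(c) We have $v\tilde g=(g'-\tilde g')+g'(\tilde g-g)/g$. On $\{\tilde g\le4g\}$, the last term is at most $6|(\sqrt g)'|\,|\sqrt{\tilde g}-\sqrt g|$ in absolute value. By Hölder's inequality and (18),
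$$\big\|v\tilde g\,\mathbb 1\{\tilde g\le4g\}\big\|\le6|t|\,\|g''\|.\tag{21}$$
This set contributes at most $C\lambda^{\alpha-2}t^2$ to (20). On its complement, $\lambda^2v^2\tilde g^2\le3(q_{(t)}-9q)_+$. The integral of the latter is at most $3\varepsilon(t)\le C|t|^\alpha$, by Jensen's inequality. $\square$

*Proof of Lemma 4.* Let $\bar h_k$ be the mean of the $h_i$ over $I_k$, and put $E=\sum_k|I_k|\bar h_k^2$ and $d=\lceil\beta^\star\rceil$. By continuity, $\bar h_k$ is a value of $h$ on the $k$-th interval.

Choose $2d+1$ consecutive intervals including the $k$-th. Taking every other one gives $d+1$ points, at least $1/m$ apart, at which $h$ equals a block mean. Lagrange's formula, applied to a Taylor polynomial of $h$, shows that on the $k$-th interval
$$|h|\le C\max_{|j-k|\le2d}|\bar h_j|+Cm^{-\beta}.$$
For $C_1$ large enough, it follows that
$$\sum h_i^2\,\mathbb 1\{|h_i|>C_1m^{-\beta}\}\le CE,\qquad \sum h_i^2\le CE+Cnm^{-2\beta}.$$
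Since $m/n\to0$ and $\beta>1/4$,
$$\mathbb ET_m=E-\sum_k|I_k|^{-1}\sum_{i\in I_k}h_i^2\ge E/2-C\sqrt m.$$
Also,
$$\operatorname{Var}T_m\le2\sigma^4m+4\sigma^2\sum_k\sum_{i\in I_k}\big(\bar h_k-h_i/|I_k|\big)^2\le C(m+E).$$
Chebyshev's inequality gives $\mathbb P(T_m\le u)\le Cu/E$ when $E/u$ is large. Otherwise this bound is trivial. $\square$

*Proof of Lemma 5.* For $\lambda>0$, put $\tilde R_t=\min(q_{(t)}/q,9)$. The map $\Phi(y,z)=\min(z^2/y,9y)$, with $\Phi(0,z)=0$, is Lipschitz on $[0,\infty)^2$. We have $R_tg_0=\Phi(g_0,g_0(\cdot-t))$ and $\tilde R_tg=\Phi(g,g_{(t)})$. By (7), for all $t$ and all bounded $\varphi$,
$$\|R_t-\tilde R_t\|_P\le C\lambda^s,\qquad \big|\,\|\varphi\|_P-\|\varphi g\|\,\big|\le C\|\varphi\|_\infty\lambda^s.\tag{22}$$

Let $|t|\le\lambda$. By (17), no truncation occurs in $\tilde R_{\pm t}$ or $\tilde R_{2t}$. Each second difference of $q$ below is $t^2$ times an average of translates of $q''$ by at most $2\lambda$. So (7), (17) and (18) give
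$$\|(q_{(2t)}-2q_{(t)}+q)/g\|+\|(q_{(t)}-2q+q_{(-t)})/g\|\le Ct^2\lambda^{s-2}.\tag{23}$$
Taking $\lambda=|t|$ in (22) and (23), we get
$$\|R_{2t}-2R_t+1\|_P+\|R_t+R_{-t}-2\|_P\le C|t|^s.\tag{24}$$
Centering gives the bounds on $z_t$ and $u_t+u_{-t}$. Iterating $\|u_t\|_P\le\frac12\|u_{2t}\|_P+C|t|^s$ gives $\|u_t\|_P\le C|t|$, since $s>1$.

For $t'\ge t$, the last assertion follows from the Cauchy–Schwarz inequality. Let $0<t'<t$ and $\lambda=\sqrt{tt'}$, and put
$$\varphi_0=\tilde R_{2t}-2\tilde R_t+1,\qquad\varphi=\mathbb E\,\varphi_0(\cdot+\lambda Z).$$
By (22) and (24), $\|\varphi_0g\|\le Ct^s$. In the notation of (21), $|\tilde R_t'|\,g\le6|v|\tilde g\,\mathbb 1\{\tilde g\le3g\}$ almost everywhere. Hence $\|\varphi_0'g\|\le Ct\lambda^{s-2}$. Moreover,
$$|\varphi(y)-\varphi_0(y)|\le\lambda\int|\varphi_0'(y+\lambda z)|\,\mathbb P(Z>|z|)\,dz\le C\lambda\,\mathbb E|\varphi_0'(y+\lambda Z)|.$$
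Therefore $\|\varphi-\varphi_0\|_P\le Ct\lambda^{s-1}$. By (22), $z_t-\varphi$ is within $Ct\lambda^{s-1}$ of a constant in $L_2(P)$. Since $z_{t'}$ is centered,
$$|\langle z_t,z_{t'}\rangle|\le|\langle\varphi,z_{t'}\rangle|+Ct\lambda^{s-1}(t')^s.$$

By (7), $z_{t'}p$ is within $C(t')^{2s}$ of $p_{(2t')}-2p_{(t')}+p$ in $L_1$. As $\varphi$ is bounded, (23) gives
$$|\langle\varphi,z_{t'}\rangle|\le\Big|\int\varphi_0\,(q_{(2t')}-2q_{(t')}+q)\Big|+C(t')^{2s}\le Ct^s(t')^2\lambda^{s-2}+C(t')^{2s}.$$
Dividing by $(tt')^s$, we obtain
$$\frac{|\langle z_t,z_{t'}\rangle|}{(tt')^s}\le C\Big[\Big(\frac\lambda t\Big)^{s-1}+\Big(\frac{t'}\lambda\Big)^{2-s}+\Big(\frac{t'}t\Big)^s\Big]\le C\Big(\frac{t'}t\Big)^\kappa.\qquad\square$$
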